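# A short complexity proof for a large-update kernel-based interior-point method in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounibane and Chalekh analyzed a large-update primal-dual interior-point method for semidefinite optimization (SDO) based on a kernel function with a parameter $r\ge e$. We give a short, self-contained proof of their iteration bound for the same algorithm, with the same default step sizes and the same strictly feasible, approximately centered start. The constant 32 in their bound on the inner iterations becomes 16. For a fixed update parameter, a threshold of order $\mathcal O(n)$ and a suitable $r$ of order $\sqrt n$, this gives $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. The proof compares a Nesterov–Todd step with a scalar gradient step through the matrix arithmetic-geometric mean inequality. It needs no exponential convexity of the matrix barrier, no majorization and no differentiation of matrix functions.

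**Keywords** Semidefinite optimization, Kernel functions, Primal-dual interior-point methods, Large-update methods, Arithmetic-geometric mean inequality.

**AMS 2010 subject classifications** 90C22, 90C51

## 1. Introduction

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. We study the primal-dual pair

$$(P)\qquad \min\{\operatorname{tr}(CX):\ \operatorname{tr}(A_iX)=b_i,\ 1\le i\le m,\ X\succeq0\},$$

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Peng, Roos and Terlaky [9] obtained the bound $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update interior-point methods by using self-regular functions. Bai, El Ghami and Roos [3] simplified the analysis for linear optimization by introducing eligible kernel functions, and El Ghami, Bai and Roos [7] extended it to SDO; see also Wang, Bai and Roos [11]. Bounibane and Chalekh [5] applied this scheme to

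$$\psi(z)=\frac{z^2-1}{2}-\int_1^z r^{1/w-1}\,dw,\qquad z>0,\quad r\ge e. \tag{1}$$

The case $r=e$ occurs in [3]. A parametrized exponential barrier term was used for linear optimization by Amini and Haseli [1].

The difficult part of this scheme is to show that one step decreases the barrier function. The established argument has three stages:

1. Exponential convexity of $\psi$ is lifted to matrices through singular value inequalities, in order to separate the primal step from the dual step.
2. The second derivatives of the two resulting trace functions are estimated.
3. That estimate is integrated and a step size is extracted from it.

In [5] these stages are quoted from earlier work, as Lemmas 2, 8–11 and 13.

We replace all three by one observation. The *average* of the scaled primal and dual points after a step is a function of the current scaled point, so its eigenvalues perform an ordinary gradient step on $\psi$. The eigenvalues of the new scaled point lie below those of the average, and the total deficit of their squares is known exactly. The rest is calculus in one variable. This proves the main theorem of [5] (Theorem 2 there) for every $r\ge e$, every update parameter $0<\theta<1$ and every threshold $\tau\ge1$, under the starting assumption of that paper.

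The eigenvalue comparison is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [4]. We include a brief min-max proof and claim no novelty for it; another min-max proof is in Aujla and Bourin [2]. Working with the sum and the difference of the two scaled directions is familiar from full-step methods, as in Darvay [6] and Wang and Bai [10]. The step sizes and the scalar estimates in (7) and Lemmas 2 and 3 follow [3, 5], and are proved again here. Our contribution is the proof of Lemma 5, which we have not seen elsewhere.

Section 2 describes the algorithm. Section 3 collects the facts we need about $\psi$. Section 4 proves the decrease of the barrier and the iteration bound, and Section 5 concludes.

Throughout, $\mathbf E$ is the identity matrix, $\|\cdot\|$ is the Frobenius norm, and $\lambda_1\ge\dots\ge\lambda_n$ denote eigenvalues. If $M,N\succ0$, then $MN$ is similar to $N^{1/2}MN^{1/2}$ and so has positive eigenvalues. A scalar function is applied to a symmetric matrix through its spectral decomposition.

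## 2. Preliminaries

### 2.1. The central path and the search direction

The central path consists of the strictly feasible points with $XS=\mu\mathbf E$, $\mu>0$. Given any strictly feasible $(X,y,S)$ and $\mu>0$, the Nesterov–Todd scaling [8] is

$$D=\Big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\Big)^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$

The eigenvalues $v_j=\lambda_j(V)$ are the square roots of those of $XS/\mu$. Put

$$\Psi(V)=\sum_{j=1}^n\psi(v_j),\qquad \sigma=\|\psi'(V)\|=\Big(\sum_{j=1}^n\psi'(v_j)^2\Big)^{1/2}.$$

In the notation of [5], $\sigma=2\delta(V)$.

With $\bar A_i=DA_iD/\sqrt\mu$, the search direction is defined by

$$\operatorname{tr}(\bar A_iD_X)=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V), \tag{2}$$

together with $\Delta X=\sqrt\mu\,DD_XD$ and $\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}$. System (2) splits $-\psi'(V)$ into its components orthogonal to and in the span of the $\bar A_i$. It therefore has a unique solution, and

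$$\|D_X-D_S\|^2=\|D_X\|^2+\|D_S\|^2=\sigma^2. \tag{3}$$

A step $(X_+,y_+,S_+)=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$ preserves the linear constraints. It satisfies

$$X_+=\sqrt\mu\,DMD,\quad S_+=\sqrt\mu\,D^{-1}ND^{-1},\qquad\text{where } M=V+\alpha D_X,\ \ N=V+\alpha D_S. \tag{4}$$

If $M,N\succ0$, the new point is strictly feasible. Since $X_+S_+/\mu=DMND^{-1}$, its scaled matrix $V_+$ then has eigenvalues

$$\lambda_j(V_+)=\sqrt{\lambda_j(MN)}. \tag{5}$$

### 2.2. The algorithm

The two default step sizes $\tilde\alpha$ and $\bar\alpha$ are those of [5]. They are recalled in Section 4.1.

**Algorithm 1**

> **Input:** $r\ge e$, $\tau\ge1$, $0<\theta<1$, $0<\varepsilon<n$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$ for $\mu=1$.
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> > $\mu:=(1-\theta)\mu$
> >
> > **while** $\Psi(V)\ge\tau$ **do** (inner iteration)
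> >
> > > solve (2) and choose any $\alpha\in[\tilde\alpha,\bar\alpha]$
> > >
> > > $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$

## 3. Properties of the kernel function

### 3.1. Scalar estimates

We have $\psi(1)=\psi'(1)=0$ and

$$\psi'(z)=z-r^{1/z-1},\qquad \psi''(z)=1+\frac{\log r}{z^2}\,r^{1/z-1}. \tag{6}$$

In particular, $\psi''$ is decreasing and larger than 1.

**Lemma 1**
For all $z>0$,

$$\tfrac12(z-1)^2\le\psi(z)\le\tfrac12\psi'(z)^2. \tag{7}$$

If $0<\rho\le1$ and $K=\psi''(\rho)$, then

$$\psi''(z)\le K\quad\text{and}\quad-\psi'(z)\le Kz\qquad\text{for all } z\ge\rho. \tag{8}$$

*Proof*
Since $\psi''\ge1$, Taylor's formula at $1$ gives the left side of (7). Taylor's formula at $z$ gives the right side:

$$0=\psi(1)\ge\psi(z)+\psi'(z)(1-z)+\tfrac12(1-z)^2\ge\psi(z)-\tfrac12\psi'(z)^2.$$

The first part of (8) holds because $\psi''$ is decreasing. For the second, (6) and $\log r\ge1\ge\rho$ give

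$$-\frac{\psi'(z)}{z}\le\frac{r^{1/z-1}}{z}\le\frac{r^{1/\rho-1}}{\rho}\le K. \qquad\square$$

### 3.2. The barrier after an update of $\mu$

As in [5], denote

$$\bar\Psi_0=\frac{2\tau+n\theta+2\theta\sqrt{2n\tau}}{1-\theta}. \tag{9}$$

Replacing $\mu$ by $(1-\theta)\mu$ replaces $V$ by $\beta V$, where $\beta=(1-\theta)^{-1/2}$.

**Lemma 2**
If $\Psi(V)\le\tau$, then $2\Psi(\beta V)\le\bar\Psi_0$.

*Proof*
By (7), $\|V\|\le\|\mathbf E\|+\|V-\mathbf E\|\le\sqrt n+\sqrt{2\tau}$. By (6), $\psi(z)-z^2/2$ is decreasing. Hence

$$2\Psi(\beta V)\le2\Psi(V)+(\beta^2-1)\|V\|^2\le2\tau+\frac{\theta}{1-\theta}\big(\sqrt n+\sqrt{2\tau}\big)^2=\bar\Psi_0. \qquad\square$$

## 4. Analysis of the algorithm

### 4.1. The default step sizes

On $(0,1]$ the function $\psi'$ increases from $-\infty$ to $0$. So for $\sigma>0$ there is a unique $\rho\in(0,1)$ with $\psi'(\rho)=-2\sigma$. Define

$$H(s)=\log r\left(1+\frac{\log(1+2s)}{\log r}\right)^2,\qquad \bar\alpha=\frac1{\psi''(\rho)},\qquad \tilde\alpha=\frac1{4\sigma H(\sigma)}. \tag{10}$$

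These are the step sizes (34) and (35) of [5].

**Lemma 3**
If $\sigma\ge1$, then $\tilde\alpha\le\bar\alpha$. Moreover, both $H(s)$ and $s/H(s)$ are increasing for $s\ge1$.

*Proof*
We have $r^{1/\rho-1}=\rho+2\sigma\le1+2\sigma$. Taking logarithms gives $\rho^{-2}\log r\le H(\sigma)$. As $H\ge1$ and $\sigma\ge1$,

$$\psi''(\rho)\le1+(1+2\sigma)H(\sigma)\le4\sigma H(\sigma).$$

For $s\ge1$ we have $\log r+\log(1+2s)>2$, so

$$0<\frac{H'(s)}{H(s)}=\frac{4}{(1+2s)(\log r+\log(1+2s))}<\frac1s. \qquad\square$$

### 4.2. The decrease of $\Psi(V)$

**Lemma 4** (Bhatia and Kittaneh [4])
If $M,N\succ0$, then $\sqrt{\lambda_j(MN)}\le\lambda_j\big(\tfrac12(M+N)\big)$ for every $j$.

*Proof*
Let $c=\sqrt{\lambda_j(MN)}$. The matrix $N^{1/2}MN^{1/2}-c^2\mathbf E$ is positive semidefinite on a subspace of dimension $j$. By congruence, so is $M-c^2N^{-1}$. The same is then true of

$$M+N-2c\mathbf E=(M-c^2N^{-1})+(N-c\mathbf E)N^{-1}(N-c\mathbf E),$$

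because the last term is positive semidefinite. The Courant–Fischer theorem gives $\lambda_j(M+N)\ge2c$. $\square$

**Lemma 5**
If $\sigma>0$ and $0<\alpha\le\bar\alpha$, then $(X_+,y_+,S_+)$ is strictly feasible and

$$\Psi(V_+)\le\Psi(V)-\tfrac14\alpha\sigma^2.$$

*Proof*
Let $K=\psi''(\rho)$, so that $\alpha K\le1$, and let $M,N$ be as in (4).

*Feasibility.* Each $v_j$ satisfies $\psi'(v_j)\ge-\sigma=\psi'(\rho)+\sigma$. Hence $v_j>\rho$, and (8) gives $K(v_j-\rho)\ge\sigma$. Thus $V\succeq(\rho+\alpha\sigma)\mathbf E$. By (3), the eigenvalues of $D_X$ and $D_S$ are at most $\sigma$ in absolute value, so

$$M\succeq\rho\mathbf E,\qquad N\succeq\rho\mathbf E.$$

The new point is therefore strictly feasible.

*Comparison with the average.* Put

$$W=\tfrac12(M+N)=V-\tfrac\alpha2\psi'(V),\qquad w_j=\lambda_j(W),\qquad z_j=\lambda_j(V_+).$$

Since $N^{1/2}MN^{1/2}\succeq\rho N\succeq\rho^2\mathbf E$, relation (5) and Lemma 4 give $\rho\le z_j\le w_j$. By (5) and (3),

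$$\sum_j(w_j^2-z_j^2)=\operatorname{tr}(W^2-MN)=\tfrac14\|M-N\|^2=\tfrac14\alpha^2\sigma^2.$$

Integrating $-\psi'(z)\le Kz$ over each interval $[z_j,w_j]$ and summing yields

$$\Psi(V_+)-\Psi(W)\le\frac K2\sum_j(w_j^2-z_j^2)=\frac K8\alpha^2\sigma^2. \tag{11}$$

*The gradient step.* The eigenvalues of $W$ are the numbers $v_j-\frac\alpha2\psi'(v_j)$, in some order. These numbers and the $v_j$ all lie in $[\rho,\infty)$, where $\psi''\le K$. Taylor's formula at each $v_j$ gives

$$\Psi(W)-\Psi(V)\le-\frac\alpha2\sigma^2+\frac K8\alpha^2\sigma^2. \tag{12}$$

Add (11) and (12), and use $\alpha K\le1$. $\square$

### 4.3. Iteration complexity

**Theorem 1**
For every input allowed in Algorithm 1, all iterates are strictly feasible, and the number $L$ of inner iterations in each outer iteration satisfies

$$L\le16\log r\left(1+\frac{\log\big(1+2\sqrt{\bar\Psi_0}\big)}{\log r}\right)^2\bar\Psi_0^{1/2}. \tag{13}$$

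The total number of inner iterations is at most the right side of (13) times $\big\lceil\frac1\theta\log\frac n\varepsilon\big\rceil$.

*Proof*
Write $t=\sqrt{2\Psi(V)}$ and $H_0=H\big(\sqrt{\bar\Psi_0}\big)$. Every outer iteration begins with $\Psi(V)\le\tau$, so Lemma 2 gives $t\le\sqrt{\bar\Psi_0}$ after the update of $\mu$.

Consider an inner iteration that starts with $t\le\sqrt{\bar\Psi_0}$. By (7) and the loop condition, $\sigma\ge t\ge\sqrt{2\tau}>1$. By Lemmas 3 and 5, the step is well defined and strictly feasible, and the new value $t_+$ satisfies

$$t^2-t_+^2\ge\frac{\tilde\alpha\sigma^2}{2}=\frac{\sigma}{8H(\sigma)}\ge\frac{t}{8H(t)}\ge\frac{t}{8H_0}.$$

In particular $t_+<t$, so the argument applies again at the next step. Dividing by $t+t_+\le2t$ gives

$$t-t_+\ge\frac1{16H_0}.$$

Since $t$ stays nonnegative, $L\le16H_0\sqrt{\bar\Psi_0}$. This is (13).

After $k\ge1$ outer iterations, $n\mu=n(1-\theta)^k<ne^{-\theta k}$. The algorithm therefore stops after at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ of them. $\square$

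Theorem 2 of [5] is inequality (13) with 32 in place of 16. The choice of $r$ made in [5] gives the asymptotic bound.

**Corollary 1**
Let $\theta\in(0,1)$ be fixed, $1\le\tau=\mathcal O(n)$, $n\ge2$ and $0<\varepsilon\le n/2$. Take

$$r=1+2\sqrt R,\qquad R=\frac{n\theta+2\tau+2\sqrt{2n\tau}}{2(1-\theta)}.$$

Then Algorithm 1 performs $\mathcal O\big(\sqrt n\log n\log\frac n\varepsilon\big)$ inner iterations in total.

*Proof*
Since $R\ge1$, we have $r\ge3>e$. Since $\bar\Psi_0\le2R$, we have $1+2\sqrt{\bar\Psi_0}\le r^2$. So (13) gives $L\le9\cdot16\sqrt{2R}\,\log r$, and $R=\mathcal O(n)$. Multiply by the number of outer iterations. $\square$

**Remark 1**
In [5] the total is written as $\big\lceil32H_0\sqrt{\bar\Psi_0}\,\frac1\theta\log\frac n\varepsilon\big\rceil$, without rounding the number of outer iterations. Theorem 1 implies this form whenever $\varepsilon\le n/2$, because $\lceil x\rceil\le2x$ for $x\ge\frac12$.

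Some such restriction is necessary, since that expression equals 1 when $\varepsilon$ is close enough to $n$. Indeed, start with $XS=\mathbf E$ and take $\theta$ near 1. After the first update $V=\beta\mathbf E$ with $\beta$ large. A step of size $\tilde\alpha$ leaves all eigenvalues at least $\beta-\tilde\alpha\sigma\ge\beta-\frac14$, so a second step is needed.

**Remark 2**
The proof of Theorem 1 uses only that a step is strictly feasible and lowers $\Psi$ by at least $\tilde\alpha\sigma^2/4$. It therefore also covers any line search that keeps strict feasibility and does at least as well as $\tilde\alpha$.

## 5. Conclusions

The iteration bound of [5] follows from Taylor's formula in one variable, the Courant–Fischer theorem and the orthogonality of the two scaled directions. Lemma 5 uses the kernel only through the monotonicity of $\psi'$ and the two inequalities (8) at the point $\rho$ with $\psi'(\rho)=-2\sigma$. Its proof thus applies to any twice differentiable convex kernel for which such a point exists and satisfies (8), without a check of the full list of eligibility conditions.
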